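# Exact eigenvalues can make Arnoldi-Extrapolation for PageRank fail

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F15, 65F10, 65C40

**Keywords:** PageRank; Krylov subspace; Arnoldi method; Ritz value; Extrapolation; Lower bound

## Abstract

The Arnoldi-Extrapolation algorithm of Wu and Wei [J. Comput. Appl. Math. 234 (2010) 3196–3212] extrapolates with Ritz values, but its analysis uses exact eigenvalues. Its authors ask how accurate the Ritz values must be in the worst case. We show that accuracy can destroy convergence. We consider, in exact arithmetic, cycles made of an $m$-step Arnoldi-type iteration, $d$ power steps and one extrapolation. Let $\alpha$ be the damping factor, and let $c_*=0.278\ldots$ solve $c\exp(c+1)=1$. For symmetric Google matrices, exact eigenvalues give local convergence if $d(1-\alpha)\ge c_*(m-1)$. The constant is sharp. If $d(1-\alpha)\le c(m-1)$ with $c<c_*$, and $\alpha$ is rational and close enough to 1, there is an undirected graph on which the iteration fails to converge from almost every initial vector. We also prove a lower bound for approximate eigenvalues, which holds for a number of cycles proportional to the size of the graph, however the Krylov vectors are chosen. In contrast, Ritz values give global convergence for every symmetric Google matrix and every $d$.

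## 1. Introduction

PageRank [1] orders Web pages by the entries of the dominant eigenvector of the Google matrix. The power method computes this vector slowly when the damping factor is near 1, and many accelerations have been designed for that case.

Quadratic extrapolation [2] and power extrapolation [3] remove subdominant eigenvectors from the power iterates. The Arnoldi-type algorithm of Golub and Greif [4], a variant of the refined Arnoldi method [5], minimizes the residual over a Krylov subspace. The Arnoldi-Extrapolation algorithm of Wu and Wei [6] alternates this minimization with power steps and with an extrapolation whose shifts are Ritz values. Theorems 2 and 3 of [6] estimate the effect of one cycle when the shifts are the exact eigenvalues $\lambda_2,\lambda_3$. The authors observe that inaccurate Ritz values work in practice, and they leave the required accuracy as an open question.

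A natural way to improve their results would be to prove convergence for exact eigenvalues, and then to treat Ritz values as a perturbation. We show that the first step fails even for symmetric matrices, unless many power steps are taken, and we find asymptotically how many. On the same matrices the algorithm converges with Ritz values.

The closest earlier observation that we know is due to Nachtigal, Reichel and Trefethen [7]. They point out that exact eigenvalues can be worse than Arnoldi estimates in hybrid linear solvers. The cause there is nonnormality, which plays no part here. Two of our arguments have predecessors in optimization. Proposition 1 adapts an argument for restarted conjugate gradients, which goes back to Forsythe [8] and Zhuk; see [9, Section 1.3 and Lemma 2.1]. The induction over the spectrum in Theorem 4 follows the analysis of the Barzilai–Borwein method [10,11]. Related convergence results for gradient methods with several Ritz values are given in [12,13].

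Let us recall the model. Every page in our graphs has an outlink. The row stochastic matrix $P$ describes a move along a uniformly chosen outlink, and the Google matrix is

$$A=\alpha P^T+(1-\alpha)ee^T/n,\qquad 0<\alpha<1,\qquad e=[1,\dots,1]^T.$$

Its eigenvalues satisfy $1=\lambda_1>\alpha\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. We work mainly with symmetric or normal $A$, for which the eigenvector conditioning in the bounds of [6] is perfect. The PageRank vector of such a matrix is uniform. Example 3 transfers the failure to a nonuniform PageRank vector and the usual initial vector $e/n$.

The rest of the paper proceeds as follows. Section 2 describes the algorithm and its polynomials. Section 3 contains the lower bounds and the convergence analysis. Explicit examples are given in Section 4, and conclusions in Section 5.

Throughout, $\varepsilon=1-\alpha$, $\beta=2\alpha/(1+\alpha)$, $k=m-1\ge1$ and $T=I-A$. We write $\|\cdot\|$ for the 2-norm, $x_1$ for the PageRank vector with $\|x_1\|=1$, and $\mathbb P_k$ for the real polynomials of degree at most $k$. An eigenvalue is *present* in a vector if the projection onto its eigenspace is nonzero. The constant $c_*=0.27846\ldots$ enters through

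$$\max_{\xi\ge1}\,(\xi-1)\exp(-c\xi)=\frac{\exp(-1-c)}{c}.\tag{1.1}$$

The maximum is attained at $\xi=1+1/c$. It exceeds 1 for $0<c<c_*$ and equals 1 for $c=c_*$.

## 2. The Arnoldi-Extrapolation algorithm for computing PageRank

Let $\mathcal K_m(A,x)=\operatorname{span}\{x,Ax,\dots,A^kx\}$ and $r(x)=\|Tx\|/\|x\|$. For $m=3$, the following cycle is the one analyzed in [6, Section 3.3].

**Algorithm 1** (*Arnoldi-Extrapolation with $d$ power steps per cycle*). Given $x^{(0)}$ with $e^Tx^{(0)}\neq0$, repeat for $\nu=1,2,\dots$:

1. Let $v^{(\nu)}$ minimize $r$ over the nonzero vectors of $\mathcal K_m(A,x^{(\nu-1)})$. Stop if $r(v^{(\nu)})=0$.
2. Choose shifts $\mu_2,\dots,\mu_m\ne1$, closed under conjugation, and put $q_\nu(z)=\prod_{i=2}^m (z-\mu_i)/(1-\mu_i)$.
3. Set $x^{(\nu)}=A^dq_\nu(A)v^{(\nu)}$.

The shifts are *exact* if $\mu_i=\lambda_i$. For symmetric $A$, the *Ritz shifts* are the Ritz values from Step 1 other than the algebraically largest. We say that the algorithm *converges* if it stops or if $r(v^{(\nu)})\to0$.

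**Remark 1.** The implementation in [6, Algorithm 4] sets the length of a cycle by adaptive tests, and it may extrapolate more than once in a cycle. Our theorems concern the fixed cycle above, in exact arithmetic.

If $A$ is normal, then $x_1=e/\sqrt n$ and $x_1^\perp$ is invariant. A vector with $e^Tx\neq0$ can be scaled to $x=x_1+y$ with $y\perp x_1$, and

$$\tan\angle(x,x_1)=\|y\|,\qquad \varepsilon\sin\angle(x,x_1)\le r(x)\le2\sin\angle(x,x_1).\tag{2.1}$$

The inequalities also hold for $x\perp x_1$.

Now let $A$ be symmetric. Let $t_1<\dots<t_J$ be the eigenvalues of $T$ present in $y$, which lie in $[\varepsilon,1+\alpha]$. Denote the squared norms of the corresponding projections by $w_j$, and put

$$Y(\tau)=\sum_{t_j\le\tau}w_j,\qquad \chi=\frac{1+\alpha}{1-\alpha}.$$

If $J\le k$, then $x_1\in\mathcal K_m(A,x)$ and the algorithm stops. The other case is described next.

**Lemma 1.** *Let $A$ be symmetric and $J>k$. The minimizer in Step 1 is unique up to scaling. It has nonzero residual and equals $p(A)x$, where $p$ has degree $k$ and $p(1)=1$.*

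*Let $f(t)$ be either $p(1-t)$ or $q(1-t)$, where $q$ is formed from the Ritz shifts. Then all zeros of $f$ lie in $[\varepsilon,1+\alpha]$. If $\theta$ is the smallest zero, then*

$$\|f(T)y\|^2\le(1+\chi)\,Y(\theta).\tag{2.2}$$

**Proof.** Let $w$ be the measure with mass 1 at 0 and mass $w_j$ at $t_j$. Let $f(T)x$ be a minimizer, with residual $\sigma$. Since $J>k$, we have $\sigma>0$. Stationarity gives

$$\int\varphi fh\,dw=0\quad(h\in\mathbb P_k),\tag{2.3}$$

where $\varphi(t)=t^2-\sigma^2$. Taking $h$ divisible by $t-\sigma$, we see that $f$ is orthogonal to $\mathbb P_{k-1}$ for the positive measure $(t-\sigma)^2(t+\sigma)\,dw$. This measure has at least $k+1$ support points. Hence $f$ is unique up to scaling and has $k$ simple zeros in $[0,t_J]$.

For a zero $\theta$, take $h=f/(t-\theta)$ in (2.3). This gives

$$(\theta-\sigma)\int\varphi h^2\,dw=\int(t-\sigma)^2(t+\sigma)h^2\,dw>0.$$

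The integral on the left is nonnegative by the minimality of $\sigma$. Thus $\theta>\sigma$, and we may normalize $f(0)=1$.

The Ritz values of $T$ are the zeros $0<\vartheta_1<\dots<\vartheta_m<t_J$ of the $m$th orthogonal polynomial of $w$. So $f(t)=q(1-t)$ also satisfies (2.3), with $\varphi(t)=t-\vartheta_1$.

In both cases $\varphi$ increases on $[0,\infty)$ and is positive at the smallest zero $\theta$ of $f$. Write $f=(1-t/\theta)f_1$, and take $h=tf_1$ in (2.3). With $\psi(t)=t\varphi(t)$, we obtain

$$\sum_jw_j\psi(t_j)(t_j-\theta)f_1(t_j)^2=0.$$

We have $\psi(\theta)>0$ and $(\psi(t)-\psi(\theta))(t-\theta)\ge0$ for $t\ge0$. Therefore

$$\sum_jw_j(t_j-\theta)f_1(t_j)^2\le0.$$

In particular, $\theta\ge t_1\ge\varepsilon$. Since $0\le f_1\le1$ on $[0,\theta]$, the same inequality yields

$$\sum_{t_j>\theta}w_jf(t_j)^2\le\frac{1+\alpha}{\theta^2}\sum_{t_j>\theta}w_j(t_j-\theta)f_1(t_j)^2\le\frac{1+\alpha}{\theta}\,Y(\theta)\le\chi Y(\theta).$$

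The nodes $t_j\le\theta$ contribute at most $Y(\theta)$. $\square$

## 3. Limits of extrapolation with accurate eigenvalues

We first give conditions under which enough power steps make extrapolation safe. They involve the distance $g$ of the shifts from the unit circle, and not their accuracy. Exact shifts are covered by taking $g=\varepsilon$.

**Theorem 1.** *Let $A$ be a normal Google matrix and $\varepsilon\le g<1$. Suppose that all shifts satisfy $|\mu|\le1-g$, and that one of the following holds:*

(a) *$A$ is symmetric, the shifts are real, and $dg\ge c_*k$;*

(b) *$\alpha^d(2/g)^k<1$.*

*Then Algorithm 1 converges whenever $r(x^{(0)})<\varepsilon$.*

**Proof.** We first find $p\in\mathbb P_k$ with $p(1)=1$ such that $\Psi=z^dq_\nu p$ satisfies $|\Psi(\lambda_j)|\le\Gamma<1$ for $j\ge2$, with $\Gamma$ independent of $\nu$. In case (b), take $p=1$.

In case (a), take $p(z)=\prod_i(z+\mu_i)/(1+\mu_i)$. Then $|\Psi(z)|$ is a product of $k$ factors of the form

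$$|z|^{d/k}\,\frac{|z^2-\mu^2|}{1-\mu^2}.$$

If $|\mu|\le|z|\le\alpha$, such a factor is at most $\alpha^2\le\beta$. If $|z|\le|\mu|$, it increases with $|\mu|$, so we may replace $|\mu|$ by $1-g$. Writing $|z|=1-g\xi$ and using (1.1), we bound it by

$$\exp(-c_*\xi)(\xi-1)\,\frac{2(1-g)}{2-g}\le\beta.$$

Thus $\Gamma=\beta^k$ will do.

Suppose that $\sigma=r(v^{(\nu)})<\varepsilon$, and write $v^{(\nu)}=x_1+y$. The form $Q(u)=\|Tu\|^2-\sigma^2\|u\|^2$ is positive definite on $x_1^\perp$ and diagonal in an orthonormal eigenbasis. Also $Q(y)=\sigma^2$. Hence $y'=\Psi(A)y$ satisfies $Q(y')\le\Gamma^2\sigma^2$ and $\|y'\|\le\|y\|$. The vector $x_1+y'$ lies in the next Krylov subspace, so (2.1) gives

$$r(v^{(\nu+1)})^2\le\sigma^2\,\frac{\Gamma^2+\|y'\|^2}{1+\|y'\|^2}\le\sigma^2\Big(\Gamma^2+(1-\Gamma^2)\frac{\sigma^2}{\varepsilon^2}\Big).$$

Since $r(v^{(1)})\le r(x^{(0)})<\varepsilon$, the residuals decrease geometrically. $\square$

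### 3.1. A lower bound for accurate shifts

In this subsection we show that both conditions are asymptotically sharp. The idea for (a) is as follows. A shift near 1 strongly amplifies the spectrum near $-1$. Cancelling this amplification uses up nearly all zeros of the Krylov polynomials, and too few remain to control the spectrum near 1.

**Lemma 2.** *For every $0<c<c_*$ there are $\kappa>0$ and $g_0>0$ with the following property. Let $0<g\le g_0$, and let $M\ge1$ and $0\le D\le cM/g$ be integers. Let*

$$\Phi(z)=z^Dp(z)\prod_{i=1}^M\frac{z-\mu_i}{1-\mu_i},$$

*where $\deg p\le M$, $p(1)=1$ and $0<|1-\mu_i|\le g$. Then $\max_{[-1+g,\,1-g]}|\Phi|\ge\exp(\kappa M)$.*

**Proof.** By (1.1), we can choose $b>a=1+1/c$ and $\kappa>0$ with $(a-1)\exp(-cb)=\exp(4\kappa)$. All requirements that $g$ be small will depend only on $c$. We may assume that

$$g(b+1)\le1,\qquad (a-1)(1-gb)^{c/g}\ge\exp(3\kappa).$$

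Put $I_+=[1-gb,1-ga]$ and $I_-=-I_+$. On these intervals $|z|^D\ge(1-gb)^{cM/g}$. Each shift factor has modulus at least $(1-z)/g-1$. This is at least $a-1$ on $I_+$ and at least $1/g$ on $I_-$. If the assertion were false, the function $u=M^{-1}\log|p|$ would therefore satisfy

$$u\le-2\kappa\ \text{ on }I_+,\qquad u\le-2\kappa+\log((a-1)g)\ \text{ on }I_-.\tag{3.1}$$

Let $G_\pm$ be the Green function of the complement of $I_\pm$ with pole at infinity [14]. It vanishes on $I_\pm$. At other real points it equals $\operatorname{arccosh}|\zeta|$, where $z\mapsto\zeta$ maps $I_\pm$ affinely onto $[-1,1]$. Set $\Lambda=G_-(1-gb)$. As $g\to0$,

$$\Lambda=\log(1/g)+O(1),\qquad G_-(1)=\Lambda+O(g),\qquad G_+(1)=\operatorname{arccosh}\frac{b+a}{b-a}.$$

Moreover, $G_-\ge\Lambda$ on $I_+$ and $G_+\ge\Lambda$ on $I_-$. Fix $0<\eta<1/2$ with $\eta G_+(1)\le\kappa$, and define

$$H=-2\kappa+(1-\eta)(G_--\Lambda)+\eta G_+.$$

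Then $H\ge-2\kappa$ on $I_+$, and $H\ge-2\kappa-(1-2\eta)\Lambda$ on $I_-$. For small $g$, (3.1) gives $u\le H$ on both intervals.

Off the intervals, $u-H$ is subharmonic. It is bounded above near infinity, because $H=\log|z|+O(1)$ and $\deg p\le M$. The maximum principle now gives

$$0=u(1)\le H(1)\le-\kappa+O(g),$$

which is false for small $g$. $\square$

Let $\mathcal C(m,L)$ consist of $m$ disjoint rings of $L$ pages, where $L\ge3$ is odd and every page links to its two neighbors. Its Google matrix is symmetric. The eigenvalues other than 1 are

$$z_j=\alpha\cos(2\pi j/L),\qquad 0\le j\le (L-1)/2,$$

and $\lambda_2=\dots=\lambda_m=\alpha>|\lambda_{m+1}|$. If $\deg\Phi\le K$, Bernstein's inequality [15] bounds the derivative of $\phi\mapsto\Phi(\alpha\cos\phi)$ by $K$ times its maximum modulus. Hence

$$\max_j|\Phi(z_j)|\ge(1-\pi K/L)\max_{[-\alpha,\alpha]}|\Phi|.\tag{3.2}$$

Let $\vec{\mathcal C}(m,L)$ be the same graph with links in one direction only. Its Google matrix is normal. The eigenvalues other than 1 are $\alpha\zeta$ with $\zeta^L=1$, and we may again label $\lambda_2=\dots=\lambda_m=\alpha$.

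For either graph, let $\Pi_\lambda$ denote the spectral projectors, and put

$$\omega(x)=\min_{\lambda\neq1}\|\Pi_\lambda x\|/\|\Pi_1x\|.$$

The first coordinate vector $e_1$ has $\omega(e_1)\ge1$, and $\omega(x)>0$ for almost every $x$.

**Theorem 2.** *Suppose that all shifts lie within $\delta\ge0$ of $\alpha$, and put $g=\varepsilon+\delta$. The shifts may change from cycle to cycle. Allow Step 1 to return any vector of the Krylov subspace that is not orthogonal to $x_1$.*

(a) *Let $c,\kappa,g_0$ be as in Lemma 2, with $g\le g_0$ and $dg\le ck$. On $\mathcal C(m,L)$,*

$$\tan\angle(x^{(N)},x_1)\ge\tfrac12\,\omega(x^{(0)})\exp(\kappa kN),\qquad 1\le N\le\frac{L}{2\pi(d+2k)}.$$

(b) *For all $\alpha$ and $d$, on $\vec{\mathcal C}(m,L)$,*

$$\tan\angle(x^{(N)},x_1)\ge\sqrt L\,\omega(x^{(0)})\left(\frac{\alpha^{d+2k}}{((1+\alpha)g)^k}\right)^{N},\qquad 1\le N<\frac{L}{d+2k}.$$

**Proof.** Up to scaling, $x^{(N)}=\Phi(A)x^{(0)}$, where $\Phi$ has the form in Lemma 2 with $D=dN$ and $M=kN$. Its degree is at most $N(d+2k)$. Summing over distinct eigenvalues, we have

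$$\tan^2\angle(x^{(N)},x_1)\ge\omega(x^{(0)})^2\sum_{\lambda\ne1}|\Phi(\lambda)|^2.\tag{3.3}$$

Part (a) follows from Lemma 2 and (3.2).

In part (b) we have $\deg\Phi<L$. The sum in (3.3) is then $L$ times the mean of $|\Phi|^2$ over $|z|=\alpha$, which is at least $L$ times the geometric mean. By Jensen's formula, the geometric mean of $|z-\theta|/|1-\theta|$ on this circle is $\max(\alpha,|\theta|)/|1-\theta|$. This equals $\alpha$ for a power step and is at least $\alpha/g$ for a shift. It is at least $\alpha/(1+\alpha)$ for each of the remaining zeros, of which there are at most $kN$. $\square$

**Remark 2.** Shifts equal to $\alpha-\delta>0$ satisfy the assumptions on the shifts in both theorems. As $g\to0$, the worst-case thresholds for $d$ are therefore

$$(c_*+o(1))\,\frac{k}{g}\quad\text{and}\quad(1+o(1))\,\frac{k\log(1/g)}{\log(1/\alpha)}$$

for symmetric and for normal Google matrices, respectively. Above them there is local convergence. Below them no choice of Krylov vectors prevents exponential growth on the large graphs of Theorem 2. Both thresholds increase as the shifts become more accurate.

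### 3.2. The main example

Theorem 2 covers a number of cycles proportional to $L$. Some such limit is unavoidable when Step 1 is arbitrary, since the eigenvalues could be removed one at a time. We now show that the actual Step 1 does not restore convergence in the long run.

For symmetric $A$, write $v^{(\nu)}=p_\nu(A)x^{(\nu-1)}$ as in Lemma 1. By that lemma, the polynomials $p_\nu$ are uniformly bounded.

**Proposition 1.** *Let $A$ be symmetric, and let $F(z)=z^dq_\nu(z)$ be independent of $\nu$. Suppose that Algorithm 1 converges without stopping. Then there is $R\in\mathbb P_{2k}$ with $R(1)=1$ such that $|F(\lambda)^2R(\lambda)|\le1$ for every eigenvalue $\lambda\ne1$ that is present in all $v^{(\nu)}$.*

**Proof.** Put $\sigma_\nu=r(v^{(\nu)})$ and $a_\nu=\sigma_\nu/\sigma_{\nu-1}$. Scale so that $v^{(\nu)}=x_1+\sigma_\nu u_\nu$ with $u_\nu\perp x_1$. We consider only large $\nu$, and we omit the argument $A$ of polynomials. The inner products

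$$[u,u']_\nu=u^T(T^2-\sigma_\nu^2I)u'$$

on $x_1^\perp$ are uniformly equivalent to the Euclidean one. The iteration and (2.3) give

$$p_\nu Fu_{\nu-1}=a_\nu u_\nu,\qquad [u_\nu,hFu_{\nu-1}]_\nu=a_\nu h(1)\quad(h\in\mathbb P_k).\tag{3.4}$$

Taking $h=p_\nu$ and $h=p_{\nu+1}$, we obtain

$$[u_\nu,u_\nu]_\nu=1,\qquad [u_{\nu+1},u_{\nu-1}]_\nu=a_\nu/a_{\nu+1}.\tag{3.5}$$

In particular, the vectors $u_\nu$ are bounded.

We first show that the residuals eventually decrease. Suppose that $a_\nu\ge1>a_{\nu+1}$. Then $\sigma_{\nu\pm1}\le\sigma_\nu$, so $[u_{\nu\pm1},u_{\nu\pm1}]_\nu\le1$. By the Cauchy–Schwarz inequality, this contradicts (3.5). Thus $a_\nu\ge1$ implies $a_{\nu+1}\ge1$. Since $0<\sigma_\nu\to0$, we must have $a_\nu<1$ for all large $\nu$.

It follows that the numbers $\Delta_\nu=\sigma_{\nu-1}^2-\sigma_{\nu+2}^2$ are positive and summable. The inner products with indices $\nu-1,\dots,\nu+2$ differ by at most $\Delta_\nu$ in norm. For $s_\nu=u_{\nu+1}-u_{\nu-1}$, (3.5) gives

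$$0\le[s_\nu,s_\nu]_\nu=2\Big(1-\frac{a_\nu}{a_{\nu+1}}\Big)+O(\Delta_\nu)\le2\log\frac{a_{\nu+1}}{a_\nu}+O(\Delta_\nu).$$

Summing and using $a_\nu<1$, we conclude that

$$\sum_\nu\|s_\nu\|^2<\infty,\qquad \inf_\nu a_\nu>0.\tag{3.6}$$

Fix a norm $|\cdot|$ on $\mathbb P_k$. We claim that, for some $c_0>0$ and all large $\nu$,

$$\|hFu_\nu\|\ge c_0|h|\quad(h\in\mathbb P_k).\tag{3.7}$$

Otherwise, by compactness, a subsequence of $u_\nu$ has a limit $u$ such that at most $k$ eigenvalues are present in $Fu$. None of them is 1, so some $h\in\mathbb P_k$ with $h(1)=1$ annihilates $Fu$. Minimality in Step 1 then gives $a_{\nu+1}\le\|ThFu_\nu\|\to0$ along the subsequence, contrary to (3.6).

Now let $h=p_{\nu+2}-p_\nu$, so that $h(1)=0$. The bilinear form $B(u,u')=[p_\nu Fu,hFu']_\nu$ is symmetric and has norm $O(|h|)$. Applying (3.4) with indices $\nu$, $\nu+1$ and $\nu+2$ in turn, we find

$$\begin{aligned}
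B(u_{\nu-1},u_{\nu-1})&=0,\\
B(u_{\nu-1},u_{\nu+1})&=a_\nu[u_{\nu+1},hFu_\nu]_\nu=O(\Delta_\nu|h|),\\
[hFu_{\nu+1},hFu_{\nu+1}]_{\nu+2}&=-B(u_{\nu+1},u_{\nu+1})+O(\Delta_\nu|h|).
\end{aligned}$$

The first two relations give $B(u_{\nu+1},u_{\nu+1})=B(s_\nu,s_\nu)+O(\Delta_\nu|h|)$. The third relation and (3.7) then yield

$$|p_{\nu+2}-p_\nu|=O(\|s_\nu\|^2+\Delta_\nu).$$

The right-hand side is summable. So the even and the odd polynomials converge, and $p_\nu p_{\nu+1}$ tends to some $R\in\mathbb P_{2k}$ with $R(1)=1$.

Over two cycles, the component at $\lambda$ is multiplied by a factor that tends to $F(\lambda)^2R(\lambda)$. If this component never vanishes and tends to zero, the limit has modulus at most 1. $\square$

It remains to make sure that Step 1 never removes an eigenvalue $z_j$, $j\ge1$, by accident. Call an initial vector on $\mathcal C(m,L)$ *admissible* if $e^Tx^{(0)}\ne0$ and one of the following holds:

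- its entries are rational, and it is nonconstant on at least one ring;
- its entries are algebraically independent over $\mathbb Q$.

Almost every vector is admissible.

**Lemma 3.** *Let $\alpha$ be rational. Let $L$ be a prime such that $(L-1)/2$ has a prime factor larger than $m$. On $\mathcal C(m,L)$, with exact shifts and an admissible initial vector, Algorithm 1 never stops, and every $z_j$ with $j\ge1$ is present in every $v^{(\nu)}$.*

**Proof.** The Fourier coefficients of $x^{(0)}$ on a ring have the form $\sum_{i=0}^{L-1}\xi_i\zeta^i$, where $\zeta^L=1$. If the $\xi_i$ are algebraically independent, these coefficients are nonzero. If the $\xi_i$ are rational and not all equal, they are nonzero for $\zeta\ne1$, since $1+z+\dots+z^{L-1}$ is irreducible. So all $z_j$ with $j\ge1$ are present initially. There are more than $k$ of them, so the algorithm cannot stop while they remain present.

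Let $\mathbb F_0$ be the field generated by the entries of $x^{(0)}$. It is $\mathbb Q$ or a purely transcendental extension of $\mathbb Q$. Hence each $z_j$ with $j\ge1$ has degree $(L-1)/2$ over $\mathbb F_0$.

Suppose that these eigenvalues are present in $x=x^{(\nu-1)}$, and that the entries of $x$ lie in a field $\mathbb F_{\nu-1}$. Let $X=[x,Ax,\dots,A^kx]$. The number $\sigma^2=r(v^{(\nu)})^2$ is a zero of

$$s\mapsto\det(X^TT^2X-sX^TX).$$

Thus $\mathbb F_\nu=\mathbb F_{\nu-1}(\sigma^2)$ has degree at most $m$ over $\mathbb F_{\nu-1}$. By Lemma 1, the kernel at $s=\sigma^2$ is one-dimensional. So the coefficients of $p_\nu$, and hence the entries of $x^{(\nu)}$, lie in $\mathbb F_\nu$.

If $p_\nu(z_j)=0$, the degree of $\mathbb F_\nu(z_j)$ over $\mathbb F_0$ is a product of integers not exceeding $m$. This is impossible, since that degree is divisible by $(L-1)/2$. Finally, Step 3 removes no $z_j$ with $j\ge1$, because $z_j\ne0,\alpha$. $\square$

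Combining these facts, we obtain the main result.

**Theorem 3.** *Let $0<c<c_*$, and let $g_0$ be as in Lemma 2. Suppose that $\alpha$ is rational and*

$$1-\alpha\le g_0,\qquad d\le\frac{c\,(m-1)}{1-\alpha}.$$

*Then, for infinitely many $L$, Algorithm 1 with exact shifts converges on $\mathcal C(m,L)$ from no admissible initial vector.*

**Proof.** Choose a prime $\ell>m$. By Dirichlet's theorem, there are infinitely many primes $L\equiv1\pmod{2\ell}$. Take any of them large enough that

$$\big(1-2\pi(d+2k)/L\big)\exp(2\kappa k)>1.$$

Suppose that the algorithm converges from an admissible vector. Lemma 3 and Proposition 1 provide $\Phi=F^2R$ with $|\Phi(z_j)|\le1$ for $j\ge1$. Also $\Phi(z_0)=0$. This contradicts (3.2) and Lemma 2, applied with $g=\varepsilon$, $D=2d$ and $M=2k$. $\square$

**Remark 3.** In [6], the run begins with power steps, and extrapolation is suspended while the residual exceeds $10^{-2}$. Neither measure affects Theorem 3. The proof of Lemma 3 is unchanged, and a convergent run would extrapolate in all late cycles, to which Proposition 1 applies. Theorem 3 does not say that the residual is bounded away from zero, so a fixed tolerance might still be met at some stage.

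### 3.3. Convergence analysis for Ritz shifts

We now show that Ritz shifts need neither power steps nor a good initial vector. The reason is (2.2): a Ritz shift can be near 1 only if the new error is controlled by the components of the old error that lie near 1.

**Theorem 4.** *Let $A$ be a symmetric Google matrix and $d\ge0$. With Ritz shifts, and as long as Algorithm 1 has not stopped,*

$$\tan\angle(x^{(N)},x_1)\le C\,\alpha^{(d+m-1)N}\tan\angle(x^{(0)},x_1),$$

*where $C$ depends only on $\alpha$ and $m$. In particular, the algorithm converges whenever $e^Tx^{(0)}\neq0$.*

**Proof.** A cycle maps $x_1+y$ to $x_1+y'$, where $y'=A^df(T)\tilde f(T)y$ and $f,\tilde f$ are the two polynomials of Lemma 1. Define $Y'$ from $y'$ as $Y$ is defined from $y$. Put

$$\tau_i=\varepsilon(1+\beta)^{i-1},\qquad \gamma=\alpha^d\beta^{2k},\qquad E=(1+\chi)\chi^{2k}\beta^{-4k}.$$

Let $i_*$ be the first index with $\tau_{i_*}\ge1+\alpha$. Then $Y(\tau_0)=0$ and $Y(\tau_{i_*})=\|y\|^2$. Fix $1\le i\le i_*$.

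*Case 1. All zeros of $f\tilde f$ are at least $\tau_{i-1}$.* For such a zero $\theta$ and for $\varepsilon\le t\le\tau_i$, we have

$$-\beta\le1-t/\theta\le1-1/\chi=\beta.$$

Hence $Y'(\tau_i)\le\gamma^2Y(\tau_i)$.

*Case 2. One of the two polynomials has a zero below $\tau_{i-1}$.* Apply (2.2) to this polynomial, and bound the other by $\chi^k$ on $[\varepsilon,1+\alpha]$. This gives

$$Y'(\tau_i)\le\|y'\|^2\le\alpha^{2d}\chi^{2k}(1+\chi)Y(\tau_{i-1})=\gamma^2E\,Y(\tau_{i-1}).$$

Consequently, $V=\max_{0\le i\le i_*}E^{-i}Y(\tau_i)$ is multiplied by at most $\gamma^2$ in each cycle. We have $E^{-i_*}\|y\|^2\le V\le\|y\|^2$ and $\beta^2\le\alpha$. The result follows with $C=E^{i_*/2}$. $\square$

For example, start from $e_1$ on $\mathcal C(m,L)$, with fixed parameters as in Theorem 2(a). Then $\tan\angle(e_1,x_1)<\sqrt{mL}$, and Ritz shifts reach a tolerance $tol$ in $O(\log(L/tol))$ cycles. With accurate shifts, (2.1) and Theorem 2(a) give $r(x^{(N)})\ge\varepsilon/\sqrt5$ for a number of cycles proportional to $L$.

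Convergence therefore forces the Ritz values to be inaccurate. The next result makes this quantitative.

**Theorem 5.** *Let $\alpha\ge1/2$, and run Algorithm 1 with Ritz shifts from $e_1$ on $\mathcal C(m,L)$. There is $C'=C'(\alpha,m)$ such that, if*

$$C'\log L\le N\le\frac{L}{2\pi(d+2k)},$$

*then the proportion of the first $N$ cycles in which some shift lies within $\delta$ of $\lambda_2$ is at most $4.1\,(d+2k)\sqrt{1-\alpha+\delta}$.*

**Proof.** Put $g=\varepsilon+\delta$ and $K=N(d+2k)$. The algorithm cannot stop within $N$ cycles, since more than $K$ eigenvalues other than 1 are present in $e_1$. Write $x^{(N)}=\Phi(A)e_1$ with $\Phi(1)=1$.

For suitable $C'$, Theorem 4 gives $\tan\angle(x^{(N)},x_1)\le1/2$. By (3.2) and (3.3), $|\Phi|\le1$ on $[-\alpha,\alpha]$. All zeros $\theta$ of $\Phi$ lie in this interval, by Lemma 1. Suppose that $M$ of them lie within $\delta$ of $\alpha$. Chebyshev's bound for the growth of a polynomial outside an interval [15] gives

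$$2^M\le\prod_\theta\Big(1+\frac g{1-\theta}\Big)=\Phi(1+g)\le\exp\Big(K\operatorname{arccosh}\frac{1+g}{\alpha}\Big)\le\exp\big(K\sqrt{8g}\big).$$

In the last step we used $(1+g)/\alpha\le1+4g$. Since $\sqrt8/\log2<4.1$, the result follows. $\square$

## 4. Numerical examples

In this section we take $m=3$ and the damping factors used in [6]. The numbers are evaluations of the formulas above, and no simulation is involved.

**Example 1.** Table 1 lists the conditions of Theorems 1 and 2(b) for exact shifts. On directed rings, exponential growth already occurs at $\alpha=0.85$.

**Table 1.** Power steps per cycle, with exact shifts.

| $\alpha$ | 0.85 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| Symmetric $A$: local convergence for $d\ge$ | 4 | 6 | 12 | 56 |
| Normal $A$: local convergence for $d\ge$ | 32 | 57 | 144 | 1055 |
| Directed rings: the lower bound grows for $d\le$ | 11 | 27 | 86 | 775 |

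**Example 2.** The failure in Theorem 3 does not require a large graph. Take $\alpha=0.99$ and $\mathcal C(3,23)$, which has 69 pages. Lemma 3 applies, because $(23-1)/2=11$. Here

$$F(z)=10^4z^d(z-0.99)^2.$$

Let $\ell_j$ be the Lagrange basis polynomials for the five nodes in Table 2.

**Table 2.** Five eigenvalues of $\mathcal C(3,23)$ for $\alpha=0.99$. The last row holds for all $0\le d\le30$.

| $j$ | 1 | 2 | 9 | 10 | 11 |
|---|---|---|---|---|---|
| $z_j$ (rounded) | 0.95329 | 0.84588 | −0.76795 | −0.90804 | −0.98078 |
| Upper bound on $\lvert\ell_j(1)\rvert$ | 1.55 | 0.57 | 0.33 | 0.76 | 0.45 |
| Lower bound on $\lvert F(z_j)\rvert$ | 3.2 | 1.3 | 11 | 1900 | 21000 |

If the algorithm converged, the polynomial $R\in\mathbb P_4$ of Proposition 1 would satisfy

$$1=R(1)\le\sum_j\frac{|\ell_j(1)|}{F(z_j)^2}<\frac12.$$

So exact shifts fail from every admissible initial vector for each $d\le30$. They converge locally for $d\ge56$, and Ritz shifts converge for every $d$.

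**Example 3.** We now obtain the same failure from the uniform initial vector. Call the 69 pages of Example 2 the core, and let $P_0$ be their link matrix. For each core page except the first, add 100 new pages that link only to it. Add one page $h$ that links only to the first core page, and 100 pages that link only to $h$. The graph has $n=6970$ pages. With $\alpha=0.99$, we still have $\lambda_2=\lambda_3=\alpha$.

Let $\pi$ be the PageRank distribution. A page without inlinks has PageRank $\varepsilon/n$, and $h$ has PageRank $(1+100\alpha)\varepsilon/n=100\varepsilon/n$. Every core page thus receives the same inflow from the added pages. Hence $\pi$ is constant on the core, although it is not uniform on the graph.

Let $\mathcal V$ be spanned by $\pi$ and by the vectors that are supported on the core and have sum zero. These vectors are orthogonal to $\pi$, and $A$ acts on them as $\alpha P_0$. So $\mathcal V$ is invariant, and $A$ is symmetric on it. Two direct multiplications give

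$$A^2(e/n)=\pi+\frac{99\alpha^2}{n}(I-P_0)e_1,$$

where the last vector is extended by zero outside the core. Thus $A^2(e/n)$ is a rational vector of $\mathcal V$ in which all $z_j$ with $j\ge1$ are present.

The proofs of Lemmas 1 and 3, Proposition 1 and Theorem 4 apply on $\mathcal V$, with $x_1=\pi/\|\pi\|$. Start from $e/n$ and take at least two power steps first, as in [6]. Then, for each $d\le30$, Algorithm 1 converges with Ritz shifts and does not converge with exact shifts.

## 5. Conclusion and future work

The one-cycle estimates of [6] for exact eigenvalues cannot be turned into a convergence theorem without a condition on the number of power steps. For symmetric Google matrices and $m=3$, the sharp condition for local convergence is asymptotically $d\ge0.557/(1-\alpha)$, as $\alpha\to1$ through rational values. For this class, the question of how accurate the Ritz values should be has a definite answer. They need no accuracy for convergence, and on some graphs, replacing them by the exact eigenvalues destroys convergence.

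Several questions remain. Is the residual in Theorem 3 bounded away from zero? Does Theorem 1(a) hold from every initial vector? Does the failure persist under all the adaptive tests of [6, Algorithm 4]? It would also be useful to know which nonsymmetric Google matrices admit an estimate like (2.2), since this estimate is what makes Ritz shifts safe.
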